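\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{The Generalized Colonel Blotto Game Revisited:\\
Nash Equilibria versus Minimax Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Colonel Blotto game of Ferdowsi, Sanjab, Saad, and Ba\c{s}ar replaces the winner-take-all payoff of each battlefield by an arctangent of the difference between the two allocations. Their main theorem assumes unequal budgets, battlefield values that are not all equal, and a sufficiently steep arctangent, and it lists a family of allocations as the pure-strategy Nash equilibria. In this paper, that theorem is shown to be false: whenever its hypotheses hold, the game has no pure-strategy Nash equilibrium at all. The original argument actually addresses the minimax problem in which the weaker player moves first. Under the same hypotheses, the listed allocations are shown to be exactly the solutions of this problem if and only if one explicit inequality holds. The inequality can fail, but it holds for all sufficiently steep arctangents. Its proof replaces the original Hessian analysis by a tangent-line bound and the sign of one derivative.
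\end{abstract}

\section{Introduction}
The Colonel Blotto game is a standard model of two adversaries who divide limited budgets among several battlefields \cite{Roberson,Paarporn}. Its equilibria typically require randomization, which motivates smooth variants in which deterministic allocations might suffice. One such variant is the \emph{generalized Colonel Blotto game} (GCBG) of \cite{FSSB}, where a battlefield is shared according to an arctangent, of steepness $k$, of the difference between the allocations. The main result of that work, \cite[Theorem~4]{FSSB}, asserts that, above an explicit threshold on $k$, the GCBG has a continuum of pure-strategy Nash equilibria (NEs), all with the same payoffs.

Several earlier works bear on this assertion. Contests decided by differences of resources were studied in \cite{Hirshleifer}, and a necessary condition for a Blotto game to have a pure solution was given in \cite{Blackett}. The work in \cite{Mazur} observes that a payoff depending on a difference has the same curvature in both players' allocations, so that concave--convex methods generally do not apply. The work in \cite{Fravel} maximizes a sum of identical S-shaped functions, arctangents included, under a budget, and its optimal solutions may abandon some items altogether. For ratio-form payoffs, simultaneous and sequential play are compared in \cite{Liu}. We know of no other proof, and no correction, of \cite[Theorem~4]{FSSB}.

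That theorem, however, is false, so no proof of it as stated can be given. Its derivation has two gaps. First, solutions of a minimax problem are identified with NEs, which presupposes a saddle point. Second, in \cite[Theorem~3]{FSSB}, a unique local maximum is taken to be global because there is no local minimum.

The contribution of this paper is to determine, by short and self-contained arguments, what remains true. We assume unequal budgets, values that are not all equal, and only one of the two lower bounds on $k$ imposed in \cite{FSSB}. Under these assumptions:
\begin{itemize}
\item We prove that the GCBG has no pure-strategy NE (Theorem~\ref{thm:ne}).
\item We give a necessary and sufficient condition for the allocations listed in \cite{FSSB} to be exactly the minimax solutions (Theorem~\ref{thm:mm}).
\item We show that, for a fixed budget gap, this condition holds at all budget levels if and only if the weaker player's claimed payoff is at most the smallest battlefield value. This is the case for all large $k$ (Corollary~\ref{cor}).
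\end{itemize}
Finally, an example that meets every hypothesis of \cite{FSSB} shows that the claimed value can be wrong even as a minimax value.

\section{The Game and Its Claimed Solution}
\subsection{Generalized Colonel Blotto Game}
Players $a$ and $b$ have budgets $R^a>R^b>0$, and $D\triangleq R^a-R^b$. The battlefields form the set $\cN=\{1,\dots,n\}$, and $\cM\triangleq\cN\setminus\{n\}$. As in \cite{FSSB}, their values satisfy
\begin{equation*}
v_1\geq\dots\geq v_n>0,\qquad v_1>v_n,\qquad \sum_{i\in\cN}v_i=1.
\end{equation*}
Player $j$ chooses $\br^j$ in the set $\cQ^j$ of nonnegative vectors with sum at most $R^j$. Let $\bz=\br^a-\br^b$, let $k>0$, and put
\begin{equation*}
\theta(x)\triangleq\frac12-\frac{\arctan x}{\pi},\qquad
L(\bz)\triangleq\sum_{i\in\cN}v_i\,\theta(kz_i).
\end{equation*}
Player $b$ receives $L(\bz)$ and player $a$ receives $1-L(\bz)$. The function $\theta$ decreases strictly from $1$ to $0$, is strictly convex on $[0,\infty)$, and satisfies $\theta(x)<1/(\pi x)$ for $x>0$. Since each payoff is strictly increasing in the player's own allocations, every best response spends the whole budget. We write $\be_i$ for the $i$th unit vector and $x^{\pm}=\max\{\pm x,0\}$, applied coordinatewise to vectors.

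\begin{definition}
A profile $(\br^a,\br^b)$ is a \emph{pure-strategy NE} if each allocation is a best response to the other. It is a \emph{minimax solution} if $\br^a$ is a best response to $\br^b$ and $\br^b$ attains the minimum in
\begin{equation*}
V\triangleq\min_{\br^b\in\cQ^b}\ \max_{\br^a\in\cQ^a}\big(1-L(\br^a-\br^b)\big).
\end{equation*}
\end{definition}
Thus, a minimax solution describes play in which $a$ sees the allocation of $b$ before moving.

\subsection{Claimed Solution}
For $s\geq0$ and $w_i\triangleq v_i/v_n$, define
\begin{equation*}
p_i(s)\triangleq\sqrt{w_i(1+s^2)-1},\qquad g(s)\triangleq\sum_{i\in\cM}p_i(s).
\end{equation*}
Then $p_n(s)=s$ and
\begin{equation}\label{eq:slope}
\frac{v_i}{1+p_i(s)^2}=\frac{v_n}{1+s^2}\qquad\text{for all } i\in\cN.
\end{equation}
The function $g$ is continuous, strictly increasing, and unbounded. It is strictly convex, because $p_i''=w_i(w_i-1)/p_i^3\geq0$ for $s>0$ and $w_1>1$. The functions $p_i$ and this convexity appear, with a different scaling, in \cite{FSSB}. Consider the condition
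\begin{equation}\label{eq:C}
kD\geq g(0)=\sum_{i\in\cM}\sqrt{\frac{v_i-v_n}{v_n}}.
\end{equation}
Under \eqref{eq:C}, there is a unique $s^*\geq0$ with $s^*+g(s^*)=kD$. We set $z_i^*\triangleq p_i(s^*)/k$ and $\beta\triangleq L(\bz^*)$, and we call
\begin{equation}\label{eq:list}
(\br^b+\bz^*,\ \br^b),\qquad \br^b\in\cQ^b,\quad \sum_{i\in\cN}r_i^b=R^b,
\end{equation}
the \emph{listed profiles}.

Theorem~4 of \cite{FSSB} assumes \eqref{eq:C}, together with
\begin{equation}\label{eq:extra}
kD\geq\frac{n-1}{\sqrt{v_n(2n-1)}},\qquad D<(n-1)R^b.
\end{equation}
It asserts that the listed profiles are the pure-strategy NEs, and its proof gives the value as $V=1-\beta$. None of our results needs \eqref{eq:extra}.

\section{Solution of the GCBG}
Multiplying all allocations and budgets by $k$ reduces the game to the case $k=1$. We therefore take $k=1$ in all proofs.

\subsection{Pure-Strategy Nash Equilibria}
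If both players can bring about the same change in $\bz$, then at an NE this change cannot affect the payoffs. This observation, which is in the spirit of the remark on curvature in \cite{Mazur}, leaves only one candidate for an equilibrium.

\begin{theorem}\label{thm:ne}
If $(\br^a,\br^b)$ is a pure-strategy NE, then $\br^a=R^a\be_1$, $\br^b=R^b\be_1$, and $v_1>(1+k^2D^2)v_2$. In particular, under \eqref{eq:C}, the GCBG has no pure-strategy NE.
\end{theorem}
\begin{proof}
Both budgets are spent, so $\sum_iz_i=D$.

\emph{Step 1: $\bz\geq0$.} Suppose that $y\triangleq\sum_iz_i^->0$. Let $\alpha=y/(D+y)$ and $\bh=\bz^--\alpha\bz^+$, so that $\sum_ih_i=0$. We have $\br^a\geq\bz^+$ and $\br^b\geq\bz^-$. Hence, for $0\leq t\leq1$, player $a$ can deviate to $\br^a+t\bh$ and player $b$ can deviate to $\br^b-t\bh$. Both deviations produce the difference $\bz+t\bh$, so $\phi(t)\triangleq L(\bz+t\bh)$ is constant on $[0,1]$. As $\phi'$ is a rational function without real poles, $\phi$ is constant on $\mathbb{R}$. Since $h_i=0$ only when $z_i=0$, we have $\phi(t)+\phi(-t)\to1$ as $t\to\infty$, so the constant is $1/2$. But $\phi(1)=L((1-\alpha)\bz^+)<1/2$, a contradiction.

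\emph{Step 2: only one battlefield is used.} Take $j$ with $r_j^b>0$ and any $i\neq j$. If $b$ moves a small amount $t>0$ from $j$ to $i$, its payoff from these two battlefields becomes
\begin{equation*}
\psi(t)\triangleq v_j\theta(z_j+t)+v_i\theta(z_i-t).
\end{equation*}
Suppose that $z_i>0$. Then $a$ has resources on both $i$ and $j$ and can move them in either direction, so $\psi'(0)=0$. Since $\psi$ is strictly convex on $[0,z_i]$, the move is profitable for $b$, a contradiction. Hence $\bz=D\be_j$. This determines $j$ uniquely, so $\br^b=R^b\be_j$ and $\br^a=R^a\be_j$.

\emph{Step 3: the bound on $D$.} If $v_j\leq(1+D^2)v_i$ for some $i\neq j$, then, for $0<t<2/D$,
\begin{align*}
\pi\psi'(t)&=\frac{v_i}{1+t^2}-\frac{v_j}{1+(D+t)^2}\\
&\geq\frac{v_i\,Dt\,(2-Dt)}{(1+t^2)(1+(D+t)^2)}>0,
\end{align*}
and $b$ gains again. Thus $v_j>(1+D^2)v_i$ for all $i\neq j$. This forces $j=1$ and $D<\sqrt{v_1/v_2-1}\leq g(0)$, which is incompatible with \eqref{eq:C}.
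\end{proof}

Theorem~\ref{thm:ne} shows that \cite[Theorem~4]{FSSB} fails for every choice of parameters satisfying its hypotheses. Next, we turn to the minimax problem, which is what the proof in \cite{FSSB} sets out to solve.

\subsection{Minimax Solutions}
Responses in which $a$ is nowhere outnumbered are handled by the standard tangent-line argument.

\begin{lemma}\label{lem:tan}
Let $I\subseteq\cN$ and $s\geq0$, and let $x_i\geq0$ satisfy $\sum_{i\in I}x_i=\sum_{i\in I}p_i(s)$. Then
\begin{equation*}
\sum_{i\in I}v_i\theta(x_i)\geq\sum_{i\in I}v_i\theta(p_i(s)),
\end{equation*}
with equality only if $x_i=p_i(s)$ for all $i\in I$.
\end{lemma}
\begin{proof}
By \eqref{eq:slope} and the strict convexity of $\theta$ on $[0,\infty)$,
\begin{equation*}
v_i\theta(x_i)\geq v_i\theta(p_i(s))-\frac{v_n\,(x_i-p_i(s))}{\pi(1+s^2)},
\end{equation*}
with equality only if $x_i=p_i(s)$. Sum over $i\in I$.
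\end{proof}

Player $a$ may also concede a battlefield in order to strengthen the others. Under \eqref{eq:C}, let $s_1$ solve $g(s_1)=kR^a$, and consider the profile
\begin{equation}\label{eq:concede}
\hat{\br}^a\triangleq\tfrac1k\big(p_1(s_1),\dots,p_{n-1}(s_1),0\big),\qquad
\hat{\br}^b\triangleq R^b\be_n.
\end{equation}
At this profile, $b$ receives
\begin{equation*}
\gamma\triangleq v_n\theta(-kR^b)+\sum_{i\in\cM}v_i\theta(p_i(s_1)).
\end{equation*}
The next lemma shows that no other concession has to be examined.

\begin{lemma}\label{lem:con}
Assume \eqref{eq:C}. Then $\gamma>\min\{\beta,v_n\}$. Moreover, if $\sum_iz_i=D$ and $0<\sum_iz_i^-\leq R^b$, then $L(\bz)>\beta$ or $L(\bz)\geq\gamma$.
\end{lemma}
\begin{proof}
Let $g(s_0)=D$, so that $0\leq s_0<s_1$. For $s\geq s_0$, define
\begin{equation*}
\ell(s)\triangleq v_n\theta(D-g(s))+\sum_{i\in\cM}v_i\theta(p_i(s)).
\end{equation*}
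Then $\ell(s_1)=\gamma$ and $\ell(\infty)=v_n$, while $\ell(s_0)\geq\beta$ by Lemma~\ref{lem:tan} with $I=\cN$ and $s=s^*$. For $s>s_0$, \eqref{eq:slope} gives
\begin{equation*}
\ell'(s)=\frac{v_ng'(s)}{\pi}\left[\frac{1}{1+(g(s)-D)^2}-\frac{1}{1+s^2}\right],
\end{equation*}
which has the sign of $q(s)\triangleq s+D-g(s)$. The function $q$ is strictly concave and $q(s_0)\geq0$. Hence, for each $s>s_0$, either $q>0$ on $(s_0,s)$ or $q<0$ on $(s,\infty)$. It follows that
\begin{equation}\label{eq:uni}
\ell(s)>\min\{\beta,\ell(u)\}\qquad\text{for } s_0<s<u\leq\infty.
\end{equation}
Taking $s=s_1$ and $u=\infty$ proves the first claim.

For the second claim, let $y=\sum_iz_i^-$. Sorting $\bz$ into nonincreasing order does not increase $L$, because the $v_i$ are nonincreasing and $\theta$ is decreasing. We may thus assume that $z_n<0$. Now $\theta(z_i)=\theta(z_i^+)+\arctan(z_i^-)/\pi$, each $v_i\geq v_n$, and $\arctan$ is subadditive on $[0,\infty)$. Therefore,
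\begin{equation*}
L(\bz)\geq v_n\theta(-y)+\sum_{i\in\cM}v_i\theta(z_i^+).
\end{equation*}
Here $\sum_{i\in\cM}z_i^+=D+y=g(s)$ for some $s\in(s_0,s_1]$, so Lemma~\ref{lem:tan} with $I=\cM$ yields $L(\bz)\geq\ell(s)$. If $s=s_1$, then $\ell(s)=\gamma$. Otherwise, $\ell(s)>\min\{\beta,\gamma\}$ by \eqref{eq:uni}.
\end{proof}

We can now state the corrected form of \cite[Theorem~4]{FSSB}.

\begin{theorem}\label{thm:mm}
Assume \eqref{eq:C}. The minimax solutions are exactly the listed profiles \eqref{eq:list} if and only if $\beta<\gamma$. More precisely:
\begin{itemize}
\item[a)] If $\beta\leq\gamma$, then $V=1-\beta$ and every listed profile is a minimax solution. There are no others if $\beta<\gamma$, while \eqref{eq:concede} is an additional one if $\beta=\gamma$.
\item[b)] If $\beta>\gamma$, then the listed profile with $\br^b=R^b\be_n$ is not a minimax solution.
\end{itemize}
\end{theorem}
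\begin{proof}
Let $\beta\leq\gamma$. If both budgets are spent, then $\sum_iz_i=D$ and $\sum_iz_i^-\leq R^b$. Lemma~\ref{lem:tan} (for $\bz\geq0$) and Lemma~\ref{lem:con} (for all other $\bz$) give $L(\bz)\geq\beta$. When $\beta<\gamma$, equality holds only at $\bz^*$. Hence, if $\br^b$ spends the whole budget, then $\br^b+\bz^*$ is a best response, unique when $\beta<\gamma$, and it leaves $b$ with $\beta$. If $\br^b$ leaves an amount $\delta>0$ unspent, the response $\br^b+\bz^*+\delta\be_1$ leaves $b$ with less than $\beta$. So $V=1-\beta$, and the optimal allocations of $b$ are exactly those that spend $R^b$.

Finally, the profile \eqref{eq:concede} gives $b$ the payoff $\gamma$, and it is not listed because $\hat r_n^a<\hat r_n^b$. If $\beta=\gamma$, it is therefore an additional minimax solution. If $\beta>\gamma$, then $\hat{\br}^a$ is a strictly better response to $\hat{\br}^b$ than $\hat{\br}^b+\bz^*$.
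\end{proof}

The conditions in \cite{FSSB} put no upper bound on $R^b$. The following corollary gives the exact condition of this kind.

\begin{corollary}\label{cor}
Fix the values, $k$, and $D$.
\begin{itemize}
\item[a)] Under \eqref{eq:C}, the minimax solutions are exactly the listed profiles for every $R^b>0$ if and only if $\beta\leq v_n$. If $\beta>v_n$, this conclusion fails for all sufficiently large $R^b$.
\item[b)] Let $\sigma=\sum_{i\in\cN}\sqrt{v_i}$. Both \eqref{eq:C} and $\beta\leq v_n$ hold if $kD\geq\sigma^2/(\pi v_n)$ and, in particular, if $kD\geq n/(\pi v_n)$.
\end{itemize}
\end{corollary}
\begin{proof}
a) The number $\beta$ does not depend on $R^b$. If $\beta\leq v_n$, then $\gamma>\beta$ by Lemma~\ref{lem:con}. If $\beta>v_n$, then $\gamma<\beta$ for large $R^b$, since $\gamma\to v_n$. Now apply Theorem~\ref{thm:mm}.

b) With $c=\sigma/\sqrt{v_n}$, we have $g(0)\leq c-1<c^2/\pi\leq D$, where the strict inequality holds because $\pi<4$. This is \eqref{eq:C}. Lemma~\ref{lem:tan} with $x_i=D\sqrt{v_i}/\sigma$ then gives
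\begin{equation*}
\beta\leq\sum_{i\in\cN}v_i\theta(x_i)<\sum_{i\in\cN}\frac{v_i}{\pi x_i}=\frac{\sigma^2}{\pi D}\leq v_n.
\end{equation*}
Finally, $\sigma^2\leq n$ by the Cauchy--Schwarz inequality.
\end{proof}

For very large $k$, the argument is shorter still. If $kD\geq2n/(\pi v_n)$, the last display gives $\beta<v_n/2$. Any $\bz$ with a negative coordinate has $L(\bz)>v_n/2$, so Lemma~\ref{lem:tan} alone identifies the minimax solutions.

One qualitative conclusion of \cite{FSSB} also survives in the sequential setting. Under \eqref{eq:C}, the response $\br^b+\bz^*$ is always available, so $V\geq1-\beta>1/2$. The stronger player thus wins in aggregate when it moves second.

\section{An Illustrative Example}
Let $n=11$, $k=1$, $R^a=1112$, and $R^b=1100$, with $v_1=1/5$ and $v_2=\dots=v_{11}=2/25$. Then $kD=12$, while the thresholds in \eqref{eq:C} and \eqref{eq:extra} are about $1.22$ and $7.72$. Every hypothesis of \cite{FSSB} is therefore met. We find $\bz^*=(2,1,\dots,1)$ and
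\begin{equation*}
\beta=\tfrac15\theta(2)+\tfrac45\theta(1)\approx0.2295.
\end{equation*}

Consider first the listed profile $\br^b=(100,\dots,100)$, $\br^a=(102,101,\dots,101)$. If $b$ moves one unit from battlefield $2$ to battlefield $3$, then $(z_2,z_3)$ changes from $(1,1)$ to $(2,0)$. This raises the payoff of $b$ by $\frac{2}{25}\theta(2)\approx0.0118$, so the profile is not an NE.

Next, take any $\br^b$ that spends $R^b$, and choose $j$ with $r_j^b\geq100$. Player $a$ can put nothing on $j$ and exceed $b$ by at least $11.2$ on each of the other ten battlefields. Player $b$ then receives less than
\begin{equation*}
v_j+(1-v_j)\theta(11.2)<\frac15+\frac45\cdot\frac{1}{11.2\pi}<0.223<\beta.
\end{equation*}
Hence no listed profile is a minimax solution, and $V>0.777$, whereas the claimed value is $1-\beta\approx0.7705$.

By contrast, the numerical study in \cite{FSSB} uses $n=10$, $v_n=0.0215$, and $k=50$. There $n/(\pi v_n)<150$, so Corollary~\ref{cor} applies whenever $D\geq3$. In that range, the listed profiles are exactly the minimax solutions, although they are not NEs.

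\section{Conclusion}
In this paper, we have shown that the main theorem of \cite{FSSB} is false, since the GCBG has no pure-strategy NE under its hypotheses. Under the same hypotheses, we have proven that the profiles it lists are exactly the minimax solutions if and only if $\beta<\gamma$, which holds whenever $kD\geq n/(\pi v_n)$. The proof uses a tangent-line bound and one derivative, and it needs no Hessian and no approximation in $k$. We have not determined the minimax value when $\beta>\gamma$, nor the mixed-strategy equilibria of the simultaneous game.

\end{document}
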